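# Optimally Teaching the Crowd Any VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples are needed to teach a learner who discounts refuted hypotheses but never discards them? We answer this question in the noise-tolerant crowd model of Singla et al. (2014). As in preference-based teaching, the learner's prior may be adapted to the task but not to the target. We prove that every class of VC dimension $d$, under every data distribution, has a prior from which every target can be taught to error $\epsilon$ with $O(d\log^2\frac1\epsilon)$ examples. The teacher needs no feedback, no knowledge of the noise level, and no geometric assumption. At a fixed noise level, the bound is optimal up to a constant factor for all $d\ge C(\log\log\frac1\epsilon)^3$. For each fixed $d$, and for linear separators in each fixed dimension of at least two, the optimal rate is $\Theta(\log^2\frac1\epsilon/\log\log\frac1\epsilon)$. The upper bounds come from a duality between teaching and stationary random walks on the hypothesis class.

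## 1. Introduction

A worker who sees one counterexample to her rule for telling moths from butterflies may well return to that rule later. Singla et al. (2014) built this into a model of teaching: an example lowers the weight of the hypotheses that contradict it, without eliminating them. They gave a greedy teacher, STRICT, and an exponential error bound for linear separators when suitable examples are plentiful.

This leaves a basic question: *for which hypothesis classes can a teacher make such a learner converge exponentially faster than random examples would, and at what rate?*

If the prior is arbitrary, even linear separators in the plane need $\Omega(1/\epsilon)$ examples (Proposition 1). Noise-free teaching meets the same obstacle and overcomes it by giving the learner a suitable preference order on the class. That solution does not transfer to noisy learners. Encoding a long order in a prior takes enormous odds, and each example changes the log-odds by a bounded amount. The prior must be steep enough to suppress the hypotheses that the teacher cannot afford to refute, yet flat enough that every target remains within reach.

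We show that these demands can be met for every VC class, and we determine the cost.

| Setting | Optimal worst-case number of examples |
|---|---|
| VC dimension $d\ge C(\log\log\frac1\epsilon)^3$ | $\Theta(d\log^2\frac1\epsilon)$ |
| Fixed VC dimension $d\ge1$ | $\Theta(\log^2\frac1\epsilon/\log\log\frac1\epsilon)$ |
| Linear separators, fixed dimension $\ge2$ | $\Theta(\log^2\frac1\epsilon/\log\log\frac1\epsilon)$ |

The upper bound $O(d\log^2\frac1\epsilon)$ holds for every $d$. For finite classes, the prior and the examples can be computed in polynomial time.

## 2. Background and Teaching Process

### 2.1 The domain and the teaching protocol

Let $\mathcal X$ be a domain with a distribution $\mu$, and let $\mathcal H$ be a class of functions $h:\mathcal X\to\mathbb R$. The sign of $h(x)$ is a label and its magnitude is a confidence. Write
$$D(g,h)=\{x:\operatorname{sgn}g(x)\ne\operatorname{sgn}h(x)\},\qquad \operatorname{err}(g,h)=\mu(D(g,h)).$$
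Let $d\ge1$ be the VC dimension of $\mathcal H$. The dual dimension $d^*$ is the VC dimension of the sets $\{h:\operatorname{sgn}h(x)=1\}$, $x\in\mathcal X$. We have $d^*\le\log_2|\mathcal X|$, and $d^*<2^{d+1}$ (Assouad, 1983). For infinite classes we make the usual measurability assumptions.

A finitely supported prior $P_0$ on $\mathcal H$ is fixed first. The teacher then receives a target $h^*\in\mathcal H$ and shows a *lesson* $A$, which is a sequence of points of $\mathcal X$ labeled by $h^*$. Points may repeat, and the teacher gets no feedback. We write $n_A(g)$ for the number of examples in $A$ that $g$ mislabels.

### 2.2 Existing teaching models

**Noise-free teaching:** Goldman and Kearns (1995) require the teacher to eliminate every wrong hypothesis. Recursive and preference-based teaching (Zilles et al., 2011; Gao et al., 2017) let the learner use an order that depends on the class but not on the target. For finite classes, $O(d^2)$ examples then suffice (Hu et al., 2017), and this is optimal (Hanneke and Shaeiri, 2026; Benevides et al., 2026). These results depend on a single counterexample overriding any preference. We study the same minimax question when it cannot.

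**Noise-tolerant teaching:** Singla et al. (2014) compare STRICT with the best lesson for a given prior. They also state a bound of $8\log^2\frac2\epsilon$ for linear separators, assuming that every cell of the hyperplane arrangement contains many examples. The bound derived in their supplement depends on $P_0(h^*)$ as well. Zhu (2013) treats Bayesian learners in exponential families, and Walsh and Goschin (2012) treat stochastic concepts. Devidze et al. (2020) analyze the model of Singla et al. when the teacher is misinformed. Simon and Telle (2023) optimize both the prior and the likelihoods of a learner who outputs her most probable hypothesis. Telle et al. (2026) study the computation of lessons for learners whose consistency checks can fail. To our knowledge, no earlier work gives a bound polylogarithmic in $1/\epsilon$ for noise-tolerant teaching of general VC classes.

## 3. Model of the Learner

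We use the learner of Singla et al. (2014). For a noise parameter $\alpha>0$, her weights after the lesson $A$ are
$$Q(g\mid A)=P_0(g)\prod_{(x,y)\in A:\ \operatorname{sgn}g(x)\neq y}\frac1{1+e^{\alpha|g(x)|}}.$$
Each factor is at most $\frac12$. If $|g|\le1$, each factor is at least $e^{-\beta}$, where $\beta=\ln(1+e^\alpha)$. Let $P_t$ denote the normalized weights after $t$ examples.

The *walking learner* starts with a draw from $P_0$. She keeps her hypothesis if it agrees with example $t$, and otherwise redraws from $P_t$. The *posterior learner* simply draws from $P_{|A|}$ at the end.

Lemma 1 of Singla et al. identifies these two learners, but they differ. Take two equally likely hypotheses and one example that multiplies the weight of the wrong one by $w$. The posterior learner is then wrong with probability $w/(1+w)$, and the walking learner with half that probability. All our theorems hold for both learners, through the following substitute. Let $M_A$ be the law of the final hypothesis.

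**Lemma 1.** *For either learner and every lesson $A$:*

1. *There is $c>0$ such that $M_A(g)\le c\,Q(g\mid A)$ for all $g$, with equality when $n_A(g)=0$.*
2. *$M_A(g)\le\sum_{t=0}^{|A|}P_t(g)$ for all $g$.*

In particular, if $n_A(h)=0$ and $P_0(h)>0$, then $c\le1/P_0(h)$, so
$$M_A(g)\le 2^{-n_A(g)}\,P_0(g)/P_0(h).\tag{1}$$

## 4. Teaching Algorithm

Let $\operatorname{OPT}(\epsilon)$ be the length of the shortest lesson with $\sum_gM_A(g)\operatorname{err}(g,h^*)\le\epsilon$. Throughout, $\epsilon\le\frac1{16}$. A standard example (Goldman and Kearns, 1995; Dasgupta, 2004) shows that the prior matters.

**Proposition 1.** *There is a finite class of linear separators in the plane for which, under the uniform prior, some target has $\operatorname{OPT}(\epsilon)\ge\lfloor1/(3\epsilon)\rfloor$.*

We therefore study the *teaching complexity*
$$\operatorname{TC}(\epsilon)=\inf_{P_0}\ \sup_{h^*\in\mathcal H}\ \operatorname{OPT}(\epsilon).$$
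The prior may depend on $\mathcal H$, $\mu$ and $\epsilon$, but one prior must serve all targets.

Suppose first that $\mathcal X$ is finite and that the hypotheses have distinct sign patterns. For a threshold $\theta\ge0$, let
$$F(h)=\{g:|D(g,h)|>\theta|\mathcal X|\}$$
be the set of hypotheses far from $h$. Give each $h$ a budget $k_h\ge1$. For positive weights $\pi$ on $\mathcal H$ and a distribution $q$ on $\mathcal X$, put
$$\Phi_h(\pi,q)=\sum_{g\in F(h)}\pi(g)\,e^{-k_h\,q(D(g,h))}.$$
A *$\delta$-plan* consists of weights $\pi$ and distributions $(q_h)_{h\in\mathcal H}$ with $\Phi_h(\pi,q_h)\le\delta\,\pi(h)$ for every $h$. If a plan exists, Policy 1 finds one that is almost as good, by repeatedly favoring any hypothesis that is still hard to teach.

> **Policy 1: Teaching Policy BALANCE**
>
> **Input:** $\mathcal X$, $\mathcal H$, threshold $\theta$, budgets $(k_h)$, tolerance $\delta$.
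>
> 1. Set $\pi(h)\leftarrow1$ for all $h$.
> 2. For each $h$, find $q_h$ with $\Phi_h(\pi,q_h)\le2\min_q\Phi_h(\pi,q)$.
> 3. If some $h$ has $\Phi_h(\pi,q_h)>4\delta\,\pi(h)$, double $\pi(h)$ and return to step 2.
> 4. Output the prior $P_0\propto\pi$.
> 5. Given a target $h$, let $m=\lceil2k_h\rceil$ and start with $A$ empty. For $t=1,\dots,m$, append the point $x$ that minimizes
> $$\sum_{g\in F(h)}\pi(g)\,2^{-n_{A+x}(g)}\Big(1-\tfrac12q_h(D(g,h))\Big)^{m-t}.$$

The main difficulty is to prove that plans with small budgets exist.

### 4.1 Teaching Complexity for VC Classes

**Theorem 1.** *For every class of VC dimension $d$ and every distribution $\mu$,*
$$\operatorname{TC}(\epsilon)=O\!\left(d\,\ln^2\tfrac1\epsilon\cdot\min\Big\{1,\ \frac{d^*+1}{\ln\ln\frac1\epsilon}\Big\}\right).$$
*The constant is absolute. The same prior and lessons work for every $\alpha$ and all confidence values.*

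Thus one lesson serves a crowd whose members have different, unknown noise levels. The prior is built from an unlabeled sample of $O(d/\epsilon^2)$ points, and the lessons use only those points. The error is measured under $\mu$.

Short lessons can also be reserved for the targets that are expected most often.

**Theorem 2.** *Let $\mathcal X$ be finite, let the hypotheses have distinct sign patterns, and let $p$ be any positive distribution on $\mathcal H$. For each $\delta\le\frac12$, Policy 1 computes in polynomial time a prior and, for each $h^*$, a lesson of length*
$$O\!\Big(\ln\frac{e}{p(h^*)}\cdot\Big(d^*+\ln\frac1\delta\Big)\Big)$$
*after which the learner holds $h^*$ with probability at least $1-\delta$.*

Both proofs have two steps. By duality, the only obstruction to a plan is a stationary random walk on $\mathcal H$ that always moves, although each individual label is unlikely to change in a given step. Such a walk keeps evidence of its past moves for a long time. Since a hypothesis can hold only $\ln|\mathcal H|$ nats of evidence, the labels cannot change too rarely. The supplementary material gives the details.

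The bounds tolerate an imprecise prior. If a worker's prior is within a factor $\rho$ of $P_0$ at every hypothesis, the right side of (1) grows by at most $\rho^2$. Replacing $\delta$ by $\delta/\rho^2$ compensates. For $\rho\le\epsilon^{-O(1)}$, this changes only the constant in Theorem 1.

### 4.2 Lower Bounds

A VC class has $(1/\epsilon)^{O(d)}$ distinguishable hypotheses, so counting suggests that $d\ln\frac1\epsilon$ examples might suffice. The second logarithm is in fact necessary.

**Theorem 3.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$. In both parts, $\mathcal X$ is finite, $\mu$ is uniform, and $|h|\le1$ for all $h\in\mathcal H$.*

1. *For every $d\ge C(\ln\ln\frac1\epsilon)^3$, some class of VC dimension at most $d$ has*
$$\operatorname{TC}(\epsilon)\ge\frac c\beta\,d\ln^2\tfrac1\epsilon.$$
2. *For every integer $1\le N\le\epsilon^{-1/2}$, some class of linear separators in $\mathbb R^{3N-1}$, of VC dimension at most $N$, has*
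$$\operatorname{TC}(\epsilon)\ge\frac c\beta\,\frac{N\ln^2\frac1\epsilon}{\ln\ln\frac1\epsilon}.$$
*Part 2 remains true if the prior may use arbitrary functions $\mathcal X\to[-1,1]$.*

The proof builds a long chain of targets, each with too many successors to refute. The prior must then fall by a factor polynomial in $\epsilon$ at each link, and the lesson for the last target must undo the whole fall. Trees give part 2. For part 1, we fit a longer chain into a domain of the same size by gradually hashing away the old choices.

### 4.3 Teaching Complexity for Linear Separators

Let $\mathcal X$ be any subset of the unit ball of $\mathbb R^n$, and let $\mathcal H$ consist of all functions $w^\top x+b$ with $\|w\|+|b|\le1$. We make no richness assumption on $\mathcal X$.

**Theorem 4.** *Fix $n\ge2$ and $\alpha$. As $\epsilon\to0$, the supremum of $\operatorname{TC}(\epsilon)$ over $\mathcal X$ and $\mu$ is*
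$$\Theta\!\left(\ln^2\tfrac1\epsilon\Big/\ln\ln\tfrac1\epsilon\right).$$
*For each fixed $d\geq1$, the same rate holds for the worst class of VC dimension at most $d$ with confidences at most one.*

## 5. Conclusions

With a suitable prior, every VC class can be taught to a noise-tolerant learner with a number of examples that is linear in $d$ and polylogarithmic in $1/\epsilon$. We determined the worst-case rate for fixed $d$ and for all $d\ge C(\ln\ln\frac1\epsilon)^3$. Between these ranges, our bounds differ by a factor of at most $O(\ln\ln\frac1\epsilon)$. The sharp dependence on $\alpha$ as it grows remains open. The results concern a designed prior, and do not address how to induce that prior in human workers.

## A. Supplementary Material

Entropy $\mathsf H$, mutual information $I$ and divergence $\operatorname{KL}$ are in nats. We use three standard results.

- **Uniform convergence** (Li et al., 2001). For a set family of VC dimension $d$, an i.i.d. sample of size $O((d+1)/\eta^2)$ estimates the probabilities of all the sets within $\eta$, with probability at least $\frac12$.
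- **Sauer's lemma** (1972). A class of VC dimension $d$ has at most $(es/d)^d$ sign patterns on $s\ge d$ points. Consequently the sets $D(g,h)$ have VC dimension $O(d)$.
- **Minimax** (Sion, 1958). If $f(a,b)$ is continuous, concave in $a$ on a compact convex set, and convex in $b$ on a convex set, then $\inf_b\max_af=\max_a\inf_bf$.

### A.1 Proofs for the Learner and the Policy

**Proof of Lemma 1.** Both claims are immediate for the posterior learner. For the walking learner, let $M_t$ and $Q_t$ be her law and her weights after $t$ examples. Let $Z_t=\sum_gQ_t(g)$, and let $j_t$ be the probability of a redraw at step $t$. Then
$$M_t(g)=M_{t-1}(g)\,\mathbf 1\{g\text{ agrees with example }t\}+j_tQ_t(g)/Z_t.$$
Put $c_0=1$ and $c_t=c_{t-1}+j_t/Z_t$. When $g$ agrees with example $t$, we have $Q_t(g)=Q_{t-1}(g)$. Induction therefore gives $M_t(g)\le c_tQ_t(g)$, with equality if $g$ agrees with all examples so far. The recursion also gives $M_t\le M_{t-1}+P_t$, which proves the second claim. ∎

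**Proof of Proposition 1.** Let $\mu$ be uniform on $s=\lfloor1/(3\epsilon)\rfloor$ points of a circle. Let $\mathcal H$ contain the all-negative target and one separator cutting off each single point. A lesson shorter than $s$ leaves one of these separators consistent. By Lemma 1, it is as likely as the target. The expected error is thus at least $1/(2s)>\epsilon$. ∎

**Lemma 2.** *Suppose a $\delta$-plan exists, with $\delta\le1$. Then Policy 1 runs in time polynomial in $|\mathcal X|$, $|\mathcal H|$, $k=\max_hk_h$ and $\ln\frac1\delta$. Its lesson $A$ for any target $h$ satisfies $M_A(F(h))\le4\delta$.*

*Proof.* Let $(\pi^*,q^*)$ be a plan. The relation $g\in F(h)$ is symmetric, so it defines a graph. Rescale $\pi^*$ to have minimum $1$ on each component. On every edge, $\pi^*(g)\le e^k\pi^*(h)$. Hence $1\le\pi^*\le e^{k|\mathcal H|}$.

We claim that $\pi\le\pi^*$ throughout. If this holds just before $\pi(h)$ is doubled, then
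$$4\delta\,\pi(h)<\Phi_h(\pi,q_h)\le2\Phi_h(\pi,q_h^*)\le2\Phi_h(\pi^*,q_h^*)\le2\delta\,\pi^*(h),$$
so it holds afterwards. There are therefore $O(k|\mathcal H|^2)$ doublings.

Step 2 is trivial if $F(h)$ is empty. Otherwise it minimizes the convex function $\ln\Phi_h(\pi,\cdot)$ over a simplex, within additive error $\ln2$. The partial derivatives are bounded by $k$, so projected gradient descent takes polynomial time.

Step 5 is the method of conditional expectations (Raghavan, 1988). Averaging its objective at step $t$ over $x\sim q_h$ gives the value attained at step $t-1$, so that value never increases. Hence
$$\sum_{g\in F(h)}\pi(g)2^{-n_A(g)}\le\sum_{g\in F(h)}\pi(g)\Big(1-\tfrac12q_h(D(g,h))\Big)^m\le\Phi_h(\pi,q_h)\le4\delta\,\pi(h).$$
Now apply (1). ∎

### A.2 Proofs of the Upper Bounds

In Lemmas 3 and 4, $\mathcal X$ is finite and the hypotheses have distinct sign patterns. A *stationary pair* is a pair $(U,V)$ of random hypotheses with the same marginal law and with $V\in F(U)$ almost surely. In particular, $V\neq U$. For $h$ in the common support, define
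$$\lambda(h)=\max_{x\in\mathcal X}\Pr\big(x\in D(U,V)\mid U=h\big)>0.$$

The next lemma is a controlled version of the variational formula for the principal eigenvalue (Donsker and Varadhan, 1975).

**Lemma 3.** *A $\delta$-plan exists if every stationary pair satisfies*
$$\mathbb E[k_U\lambda(U)]\ge\mathsf H(V\mid U)+\ln(2/\delta).\tag{2}$$

*Proof.* We may assume that some $F(h)$ is nonempty. Let $\nu$ range over all laws of $(U,V)$ with $V\in F(U)$, stationary or not. For $\varphi\in\mathbb R^{\mathcal H}$ and distributions $q=(q_h)$, let
$$f(\nu;\varphi,q)=\mathsf H_\nu(V\mid U)+\mathbb E_\nu\big[\varphi(V)-\varphi(U)-k_Uq_U(D(U,V))\big].$$
This function is continuous, concave in $\nu$, and affine in $(\varphi,q)$.

If the marginals of $\nu$ differ, the infimum over $\varphi$ is $-\infty$. If they agree, the $\varphi$ terms cancel, and the infimum over $q$ is
$$\mathsf H(V\mid U)-\mathbb E[k_U\lambda(U)]\le\ln(\delta/2).$$
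By the minimax theorem, some $(\varphi,q)$ has $f(\nu;\varphi,q)\le\ln\delta$ for all $\nu$.

Set $\pi=e^\varphi$ and fix $h$ with $F(h)\ne\emptyset$. Take $U=h$, and let $\Pr(V=g)$ be proportional to $\pi(g)e^{-k_hq_h(D(g,h))}$ on $F(h)$. For this $\nu$, the value of $f$ is $\ln(\Phi_h(\pi,q_h)/\pi(h))$. So $(\pi,q)$ is a $\delta$-plan. ∎

The following inequalities are the core of the paper.

**Lemma 4.** *Let $p$ be a positive distribution on $\mathcal H$. For a stationary pair, put $\Lambda=\mathbb E\big[\lambda(U)\ln\frac e{p(U)}\big]$. Then, for an absolute constant $C_1\geq1$ and every integer $r\ge1$,*
$$\Lambda\ge\tfrac1{16},\tag{3}$$
$$\mathsf H(V\mid U)\le8r\Lambda+2|\mathcal X|e^{-r/5},\tag{4}$$
$$\mathsf H(V\mid U)\le C_1(d^*+1)\Lambda.\tag{5}$$

The accumulation of information below is in the spirit of augmented-indexing arguments (Feldman and Xiao, 2014). The majority vote over $O(d^*+1)$ hypotheses is due to Moran and Yehudayoff (2016).

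*Proof.* Let $\tau(h,g)=\Pr(V=g\mid U=h)$. This is a Markov kernel on the common support.

*Step 1: a stopped walk.* Put $\kappa(h)=\min\{1,8\lambda(h)\}$. At state $h$, the walk stops with probability $\kappa(h)$ and otherwise moves according to $\tau$. It stops almost surely. Let $K_h$ be the law of the final state when the walk starts at $h$. Writing $\mathbf 1_h$ for the point mass at $h$, we have
$$K_h=\kappa(h)\mathbf 1_h+(1-\kappa(h))\bar K_h,\qquad\bar K_h=\sum_g\tau(h,g)K_g.$$

Fix $x$. At a visit to $g$, the walk moves and changes the label of $x$ with probability at most $(1-\kappa(g))\lambda(g)\le\kappa(g)/8$. The expected sum of $\kappa$ over all visits is $1$, because the walk stops exactly once. So the expected number of changes at $x$ is at most $\frac18$, and
$$K_h\{g:x\in D(g,h)\}\le\tfrac18\qquad\text{for all }h,x.\tag{6}$$

*Step 2: the final state carries little information per move.* Given $(U,V)$, draw $W\sim K_V$. Put
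$$I_h=I(V;W\mid U=h)=\sum_g\tau(h,g)\operatorname{KL}(K_g\|\bar K_h),\qquad\Psi(h)=\operatorname{KL}(K_h\|p).$$
By convexity and nonnegativity of divergence,
$$\Psi(h)\le\kappa(h)\ln\frac1{p(h)}+\operatorname{KL}(\bar K_h\|p)=\kappa(h)\ln\frac1{p(h)}+\sum_g\tau(h,g)\Psi(g)-I_h.$$
Average over $h\sim U$. Since $U$ and $V$ have the same law, the $\Psi$ terms cancel. This gives
$$\mathbb E\,I_U\le8\,\mathbb E\Big[\lambda(U)\ln\frac1{p(U)}\Big]=8\Lambda-8\,\mathbb E\lambda(U).\tag{7}$$

*Step 3: every move leaves a trace.* Suppose $\lambda(h)\le\frac18$. For $g$ with $\tau(h,g)>0$, pick $x\in D(g,h)$. By (6), the event $x\in D(W,h)$ has probability at least $\frac78$ under $K_g$. Under $\bar K_h$, it has probability at most $\lambda(h)+\frac18\le\frac14$. Pinsker's inequality gives
$$\operatorname{KL}(K_g\|\bar K_h)\ge2(5/8)^2>\tfrac12.$$
Thus $I_h+8\lambda(h)\ge\frac12$. This also holds trivially when $\lambda(h)>\frac18$. Averaging and using (7) proves (3).

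*Step 4: decoding the move.* Given $(U,V)$, draw $W_1,\dots,W_r$ independently from $K_V$. Let $\hat V$ be their pointwise majority sign pattern. By conditional independence and (7),
$$I(V;\hat V\mid U)\le I(V;W_1,\dots,W_r\mid U)\le r\,\mathbb E\,I_U\le8r\Lambda.\tag{8}$$
By (6) and the Chernoff bound, $\hat V$ differs from $V$ at a given point with probability at most $(\sqrt7/4)^r\le e^{-2r/5}$. A bit with mean $a$ has entropy at most $2\sqrt a$. The pattern $\hat V$ and the $|\mathcal X|$ error bits determine $V$, so
$$\mathsf H(V\mid U,\hat V)\le2|\mathcal X|e^{-r/5}.$$
Together with (8), this proves (4).

For (5), apply uniform convergence to the dual family with $\eta=\frac14$. For some $r=O(d^*+1)$, it shows with (6) that $\Pr(\hat V=g\mid U=h,V=g)\ge\frac12$ whenever $\tau(h,g)>0$. Put $a_h(g)=\Pr(\hat V=g\mid U=h)$. Data processing, applied to the event $\hat V=g$, gives
$$\operatorname{KL}\big(\operatorname{law}(\hat V\mid U=h,V=g)\,\big\|\,\operatorname{law}(\hat V\mid U=h)\big)\ge\tfrac12\ln\frac1{a_h(g)}-\ln2.$$
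Average over $(h,g)$. Since $\sum_ga_h(g)\le1$, Gibbs' inequality yields
$$I(V;\hat V\mid U)\ge\tfrac12\mathsf H(V\mid U)-\ln2.$$
By (8) and (3), $\mathsf H(V\mid U)\le16r\Lambda+2\ln2\le(16r+23)\Lambda$. ∎

**Proof of Theorem 2.** Take $\theta=0$ and
$$k_h=\ln\frac e{p(h)}\cdot\Big(C_1(d^*+1)+16\ln\frac8\delta\Big).$$
By (3) and (5), condition (2) holds with $\delta/4$ in place of $\delta$. Apply Lemmas 3 and 2. ∎

**Proof of Theorem 1.** By uniform convergence, there is a sample $\mathcal X'$ of $s=\Theta(d/\epsilon^2)$ points, with $s\ge d/\epsilon^2$, on which every $\operatorname{err}(g,h)$ is estimated within $\epsilon/4$. We treat repeated sample points as distinct. Let $\mathcal H'\subseteq\mathcal H$ contain one representative of each sign pattern on $\mathcal X'$. We work with $(\mathcal X',\mathcal H')$, and set $\theta=\epsilon/4$ and $\delta=\epsilon/8$.

Suppose a $\delta$-plan exists with all budgets equal to $k$. Given $h^*$, teach its representative $h$. The labels shown are correct for $h^*$, because $h$ and $h^*$ agree on $\mathcal X'$. Every $g\in\mathcal H'\setminus F(h)$ has $\operatorname{err}(g,h^*)\le\epsilon/2$, and Lemma 2 gives $M_A(F(h))\le\epsilon/2$. So $\operatorname{TC}(\epsilon)\le\lceil2k\rceil$. The construction uses neither $\alpha$ nor the confidences.

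It remains to verify (2). Take $p$ uniform and put
$$\ell=1+d\ln(es/d)=\Theta(d\ln\tfrac1\epsilon),\qquad\bar\lambda=\mathbb E\lambda(U).$$
By Sauer's lemma, $\Lambda\le\ell\bar\lambda$.

*First bound.* Every move changes more than an $\epsilon/4$ fraction of the labels, so $\bar\lambda\ge\epsilon/4$. Choose $r=O(\ln\frac1\epsilon)$ such that $2se^{-r/5}\le d\epsilon/4$. This is at most $\ell\bar\lambda$, since $\ell\geq d$. By (3) and (4),
$$\mathsf H(V\mid U)+\ln\tfrac2\delta\le\big(8r+1+16\ln\tfrac2\delta\big)\ell\bar\lambda.$$
So (2) holds for some $k=O(d\ln^2\frac1\epsilon)$.

*Second bound.* Put $R=C_1(d^*+1)\ell$. We have $\tau(h,g)\le\lambda(h)$ for every $g$, because moving to $g$ changes some label. By (5) and Jensen's inequality,
$$R\bar\lambda\ge\mathsf H(V\mid U)\ge\mathbb E\ln\frac1{\lambda(U)}\ge\ln\frac1{\bar\lambda}.$$
This forces $\bar\lambda\ge(\ln R)/(2R)$. Indeed, a smaller $\bar\lambda$ would be below $R^{-1/2}$, giving $\ln(1/\bar\lambda)>\frac12\ln R>R\bar\lambda$. Hence (2) holds with
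$$k=R\Big(1+\frac{2\ln(2/\delta)}{\ln R}\Big).$$
Since $R\ge\ln\frac1\epsilon$, this is $O\big(d(d^*+1)\ln^2\frac1\epsilon/\ln\ln\frac1\epsilon\big)$. ∎

### A.3 Proofs of the Lower Bounds

**Proof of Theorem 3.** Throughout, $\epsilon$ is sufficiently small.

*Two constraints on the prior.* Write $\pi$ for the prior mass of a sign pattern or a set of patterns. Suppose a lesson $A$ for $h$ has length at most $m$ and leaves the learner at the pattern of $h$ with probability at least $1-\delta\ge\frac12$. Then $\pi(h)>0$, and
$$\pi(g)\le2\delta\,\pi(h)\qquad\text{if }g\ne h\text{ and }n_A(g)=0,\tag{9}$$
$$\pi(G)\le(2m+2)e^{\beta n}\pi(h)\qquad\text{if }n_A(g)\le n\text{ for all }g\in G.\tag{10}$$
Inequality (9) follows from the equality case of Lemma 1. For (10), the total weight is at least $e^{-\beta n}\pi(G)$ at all times. So each $P_t$ gives the pattern of $h$ mass at most $e^{\beta n}\pi(h)/\pi(G)$. Now use the second part of Lemma 1.

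*Words and hash maps.* Let $T=2^J$ and $B=3J$. Let $\Sigma=\{0,1\}^B$, viewed as the field with $T^3$ elements. For $1\le t<T$, let $2^j$ be the largest power of two dividing $t$, and set
$$b_t=2^{\lceil(J-j)/2\rceil}.$$
We define a map $\Gamma_t$ on words over $\Sigma$ of length at most $t$.

- In part 2, and in part 1 when $b_t\ge B$, the map $\Gamma_t$ is the identity.
- Otherwise $\Gamma_t$ depends on a key $a_t\in\Sigma$. It replaces each letter $\sigma$ in positions $t-2^j+1,\dots,t$ by $a_t\sigma$ with all but the first $b_t$ bits set to zero.

Under a uniform key, two distinct letters collide with probability $2^{-b_t}$. This is universal hashing (Carter and Wegman, 1979).

Exactly $2^{i-1}$ values of $t$ have $J-j=i$. A map has a key only if $2^i<B^2$, so fewer than $B^2$ maps have keys. Also,
$$\sum_{t<T}2^{-b_t}\le\sum_{i\ge1}2^{i-1}\,2^{-2^{\lceil i/2\rceil}}<2.\tag{11}$$

Let $L_0$ contain only the empty word. Let $L_t$ be the union, over all keys, of $\Gamma_t(L_{t-1}\times\Sigma)$. Put
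$$Y=\bigcup_{t=1}^T(L_{t-1}\times\Sigma).$$
In part 2, $|Y|\le2T^{3T}$.

In part 1, the binary expansion of $t$ splits the positions $1,\dots,t$ into consecutive blocks whose lengths are decreasing powers of two. A block of length $2^j$ ends at a time $t'$ that is an odd multiple of $2^j$. After $\Gamma_{t'}$, each of its letters takes at most $2^{b_{t'}}$ values, and no later map up to $\Gamma_t$ touches the block. Hence
$$\log_2|L_t|\le\sum_{i\ge1}T\,2^{-i}\,2^{\lceil i/2\rceil}=3T,\qquad|Y|\le T^42^{3T}.$$

Choose $T$ as the largest power of two for which the relevant bound on $|Y|$ is at most $\epsilon^{-1/8}$. Then $T=\Theta(\ln\frac1\epsilon)$ in part 1, and $T=\Theta(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)$ in part 2.

*The class.* The domain is $\mathcal X=\{1,\dots,N\}\times Y$, with $N=\lfloor d/4\rfloor$ in part 1. A *configuration* consists of

- a round $t\in\{1,\dots,T\}$;
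- keys for $\Gamma_1,\dots,\Gamma_{t-1}$;
- words $v_1,\dots,v_N\in L_{t-1}\cup(L_{t-1}\times\Sigma)$.

It labels a point $(i,y)$, where $y$ has length $s$, positive exactly when $\Gamma_{t-1}\circ\dots\circ\Gamma_s(y)$ is a prefix of $v_i$. For $s\ge t$, the composition is the identity. Let $\mathcal H$ be the set of resulting sign patterns. In part 1, the hypotheses take the values $\pm1$.

*The dimension in part 1.* Fix the round and the keys. On any $z$ points of one copy of $Y$, the labeling is determined by the longest of their images that is a prefix of $v_i$, if there is one. So there are at most $z+1\le2^{1+z/2}$ labelings. A shattered set of size $z$ in $\mathcal X$ therefore satisfies
$$2^z\le T\cdot2^{B^3}\cdot2^{N+z/2}.$$
This gives $z\le2N+3B^3\le d$ when $d\ge6B^3$, which holds for a suitable $C$.

*The geometry in part 2.* Each copy is a tree, and each hypothesis is positive on a path from the root. No two points of a copy are shattered, so the VC dimension is at most $N$.

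Such a tree class is realized by halfplanes (Alon et al., 2016). For completeness, we add the nodes one at a time, starting with a nonconstant affine function for the root. We maintain that no point lies on a zero line, and that the zero line of each function $f_v$ has a segment on which all other functions are negative.

To add a child of $v$, rotate the zero line of $f_v$ slightly about an interior point $o$ of its segment. The new function agrees in sign with $f_v$ on all existing points. Every line, including the new one, still has a suitable segment. Near $o$ there is a wedge in which only the new function is positive, and we place the child's point there.

For $N$ copies, map a point $z\in\mathbb R^2$ of copy $i$ to the vector in $\mathbb R^{3N}$ with $(z,1)$ in block $i$ and zeros elsewhere. Concatenating the coefficient vectors realizes every hypothesis. The points lie in an affine subspace of dimension $3N-1$. After rescaling, they lie in the unit ball and the separators satisfy $\|w\|+|b|\le1$.

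*Two kinds of move.* Call copy $i$ *open* in round $t$ if $v_i$ has length $t-1$.

An *advance* replaces an open $v_i$ by $v_i\sigma$, for some $\sigma\in\Sigma$. It changes exactly one label, that of $(i,v_i\sigma)$.

A *closing* of round $t<T$ advances all remaining open copies, applies $\Gamma_t$ to every $v_i$, and passes to round $t+1$. All copies are then open again.

Choose the letters and the key of a closing uniformly at random. The advances change a fixed label with probability at most $T^{-3}$. Since $\Gamma_t$ acts position by position, it keeps positive points positive. A negative point of length greater than $t$ stays negative. Any other negative point has an image that differs from $v_i$ in some position, and it turns positive only if those two letters collide. By averaging, for every lesson $A$ of length at most $m$ labeled by the current configuration, some closing $f$ has
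$$n_A(f)\le m\eta_t,\qquad\eta_t=T^{-3}+2^{-b_t}.\tag{12}$$
By (11), $\sum_t\eta_t\le3$.

Now suppose that some prior lets every target $h$ be taught to error $\epsilon$ by a lesson $A_h$ of length at most $m$. Both parts follow once we show that
$$\beta m=\Omega\big(NT\ln\tfrac1\epsilon\big).\tag{13}$$
Since $T^2\ge\ln\frac1\epsilon$ and $\beta\ge\ln2$, we may assume $m\le NT^3/4$.

*Case 1: $N\le\epsilon^{-1/2}$.* Here $|\mathcal X|\le\epsilon^{-5/8}$. Any wrong sign pattern has error at least $1/|\mathcal X|$. So (9) and (10) apply with $2\delta\le\epsilon^{1/4}$, whichever functions $\mathcal X\to[-1,1]$ the prior uses.

Start in round 1 with all words empty, and let $h$ denote the current pattern. While at least $N/2$ copies are open, there are at least $NT^3/2>m$ possible advances. Take one whose changed point is not in $A_h$. By (9), this multiplies $\pi$ by at most $\epsilon^{1/4}$. Each round has at least $N/2$ such advances.

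When fewer than $N/2$ copies are open and $t<T$, take a closing that satisfies (12) for $A_h$. By (10), this multiplies $\pi$ by at most $(2m+2)e^{\beta m\eta_t}$. In round $T$, return instead to the starting pattern, which multiplies $\pi$ by at most $(2m+2)e^{\beta m}$.

The ratios around this cycle multiply to $1$, so
$$1\le\epsilon^{NT/8}\,(2m+2)^T\,e^{4\beta m}.$$
Since $2m+2\le T^{3N}\le\epsilon^{-N/16}$, this gives (13). It completes part 2, and part 1 for these values of $N$.

*Case 2: $N>\epsilon^{-1/2}$ in part 1.* A single wrong label is now negligible, so we pass to a well-separated subclass and advance many copies at once. Put $u=\lceil\epsilon^{1/4}N\rceil$. Then $\sqrt N\le u\le2\epsilon^{1/4}N$.

Consider a configuration $f$ with at least $N/2$ open copies, and a set $A$ of at most $NT^3/4$ points. At least $N/4$ open copies have an advance whose changed point is outside $A$. Let $S(f,A)$ be the set of patterns obtained by such advances in $u$ copies. Then
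$$|S(f,A)|\ge\Big(\frac N{4u}\Big)^u\ge\big(\epsilon^{-1/4}/8\big)^u.$$

We claim that some subclass $\mathcal H'\subseteq\mathcal H$ has all pairwise errors above $\sqrt\epsilon$ and satisfies
$$|\mathcal H'\cap S(f,A)|\ge\epsilon^{-u/8}\qquad\text{for all such }(f,A).\tag{14}$$

Since $|\mathcal X|\le N\epsilon^{-1/8}$, a ball of radius $2\sqrt\epsilon$ contains at most $\exp\big(O(N\epsilon^{3/8}\ln\frac1\epsilon)\big)\le e^u$ patterns. Give the members of $\mathcal H$ independent uniform priorities in $[0,1]$. Keep a member if its priority is the highest within distance $\sqrt\epsilon$.

The kept members are separated as required. Each member is kept with probability at least $e^{-u}$. These events are independent for members at pairwise distance above $2\sqrt\epsilon$, and greedy selection finds at least $e^{-u}|S(f,A)|$ such members in $S(f,A)$. The expected number kept among them is at least
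$$e^{-2u}|S(f,A)|\ge2\epsilon^{-u/8}.$$
By the Chernoff bound, (14) fails for a given pair with probability at most $\exp(-\epsilon^{-u/8}/4)\le\exp(-e^{\sqrt N}/4)$. The number of pairs is at most
$$T\,2^{B^3}(2|Y|)^N(|\mathcal X|+1)^{NT^3}\le e^{N^2},$$
since $T=O(\ln N)$. A union bound proves the claim.

We use $\mathcal H'$ as the class in this case. Its VC dimension is at most $d$. With a prior on $\mathcal H'$, error $\epsilon$ forces the learner to hold the target with probability at least $1-\sqrt\epsilon$. So (10) applies to every $h\in\mathcal H'$.

Start at a member of $\mathcal H'\cap S(f_0,\emptyset)$, where $f_0$ is the configuration in round 1 with empty words. Keep track of a configuration for the current pattern $h$. If at least $N/2$ copies are open, let $f=h$. Otherwise, if $t<T$, let $f$ be a closing that satisfies (12) for $A_h$. Move to the member $g$ of $\mathcal H'\cap S(f,A_h)$ with the least prior mass.

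All members of that set agree with $f$ on $A_h$. Also, $2m+2\le N^2\le\epsilon^{-u/40}$. So (10) and (14) give
$$\pi(g)\le\epsilon^{u/8}(2m+2)\,e^{\beta n_{A_h}(f)}\,\pi(h)\le\epsilon^{u/10}\,e^{\beta n_{A_h}(f)}\,\pi(h).$$
When fewer than $N/2$ copies are open in round $T$, return to the starting pattern as in Case 1. By then we have made at least $NT/(2u)-1\ge NT/(4u)$ moves. Multiplying around the cycle gives
$$1\le\epsilon^{NT/40}\,(2m+2)\,e^{4\beta m}.$$
Since $2m+2\le\epsilon^{-NT/80}$, this proves (13). ∎

**Proof of Theorem 4.** Linear separators in $\mathbb R^n$ have $d,d^*\le n+1$. A class of fixed VC dimension has bounded $d^*$ by Assouad's inequality. So Theorem 1 gives both upper bounds.

For the lower bounds, apply part 2 of Theorem 3 with $N=1$. Its class has VC dimension one and lies in the plane. The bound allows the prior to use any functions bounded by one, so it also holds for the class of all linear separators on that domain. ∎
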